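# Optimal Certified Training Takes Polynomial Time at a Fixed $\ell_p$ Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certified training searches for a neural network whose robustness a verifier can prove. Verifiers have progressed from interval bound propagation (IBP) to linear programs, multi-neuron relaxations and branch-and-bound. It has remained unclear how much more accuracy the stronger ones make certifiable, and whether that accuracy can be reached efficiently. In this work, we answer both questions for $\ell_p$ perturbations, $1<p<\infty$, of a fixed radius $\epsilon$ on data in the unit ball. We first show that two groups of examples cannot both be certified when convolving each with the other goes undetected by the verifier. We then turn this obstruction into an agnostic learning algorithm. Its benchmark is the best accuracy that any network, of any size and depth, can have certified with $N$ linear bound computations per input. Up to arbitrarily small losses in accuracy and radius, it matches this benchmark with a two-hidden-layer ReLU network certified by IBP. Its time is polynomial in $N$ and linear in the dimension. Its sample size is $N^{O(\epsilon^{-\max(p,2)})}$, independent of the dimension. We prove that this exponent is optimal up to a constant factor, and that no such result holds for $p=1$ or $p=\infty$.

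## 1 Introduction

A small perturbation of the input can change the prediction of a neural network. Where such failures matter, one wants a proof that the prediction stays correct throughout a vicinity of the input. Most deterministic verifiers build this proof from linear bounds on the neurons. Examples are IBP [12], linear bound propagation [26], linear programming [20], multi-neuron relaxations [21] and branch-and-bound [23].

These verifiers can be loose on a given network. Salman et al. [20] called this the convex relaxation barrier, and noted that training might still find networks on which it is harmless. What training can achieve is poorly understood. Tighter relaxations analyse more functions exactly [4, 17], yet training with IBP often gives better results than training with them [14]. Networks that IBP can certify always exist, but the general constructions are exponentially large in the dimension [3, 25]. Two questions thus remain. Do deeper networks and stronger verifiers make substantially more tasks certifiable? Can the best certifiable accuracy be reached by an efficient algorithm?

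We approach these questions through what a verifier proves unintentionally. Every linear bound is valid on a whole halfspace containing the vicinity. Consider $Q$ orthonormal vectors under the Euclidean norm. A halfspace at distance $\epsilon$ from the origin contains at most $\epsilon^{-2}$ of them. Hence, if $Q$ is much larger than $N\epsilon^{-2}$, a proof with $N$ bounds also covers most of these vectors as perturbations, although each has length one. This extra robustness severely restricts which labelled data can be certified.

Our main result (Theorem 4) shows that the restriction is strong enough to make learning tractable. In the Euclidean case, for any fixed losses in accuracy and radius, the algorithm runs in time
$$d\cdot(2N/\epsilon)^{O(1/\epsilon^2)}$$
and competes with every network and every verifier above that computes $N$ bounds. Apart from bounded inputs, it makes no assumption on the distribution. Its output is certified by IBP, so depth, multi-neuron relaxations and branching together give at most a polynomial advantage at a fixed radius. Comparable agnostic guarantees were known for a single halfspace [9], which needs only $N=1$.

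We then examine whether the result can be improved. The exponent is optimal for samples, and also for statistical queries when the target is a small IBP-certified network. The guarantee fails for $p\in\{1,\infty\}$. It also fails if the benchmark is merely robust instead of certifiably robust.

## 2 Preliminary and Problem Definition

In this section, we formalise the verifiers, recall one fact from online learning, and state the problem.

Fix $1<p<\infty$ and let $1/p+1/q=1$. We write $\|\cdot\|$ and $\|\cdot\|_*$ for the $\ell_p$ and $\ell_q$ norms, and set $\bar p=\max(p,2)$ and $\bar q=\max(q,2)$. Constants in $O(\cdot)$ may depend on $p$. Examples $(x,y)$ lie in $\mathbb X\times\{\pm1\}$, where $\mathbb X=\{x\in\mathbb R^d:\|x\|\le1\}$. Classifiers are defined on all of $\mathbb R^d$.

The vicinity of $x$ is $\mathbb V_x=\{z\in\mathbb R^d:\|z-x\|<\epsilon\}$, where $0<\epsilon\le1$. A *direction* is a vector $u$ with $\|u\|_*\le1$. Finite sets of examples are counted with multiplicity. Arithmetic operations, comparisons, real powers and uniform random draws have unit cost.

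### 2.1 Certification by Linear Relaxations

A verifier has a variable for each input coordinate and each intermediate value of the network. The *trace* of $z$ is the assignment obtained by evaluating the network at $z$. The activation functions are arbitrary.

**Definition 1 (Linear verification).** A linear verification of a classifier $h$ at $(x,y)$ is a finite tree whose nodes carry lists of linear inequalities, strict or not. The root has the empty list. Children arise by three moves.

- *Relax:* append inequalities that hold for every trace satisfying the current list.
- *Bound:* append one inequality that holds for every assignment which satisfies the current list and has its input in $\mathbb V_x$.
- *Branch:* create two children by appending an inequality and its negation.

At each leaf, every $z$ whose trace satisfies the list must have $h(z)=y$. The *cost* is the total number of Bound moves.

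Layer equations and relaxations of activations over previously derived bounds are Relax moves. Thus IBP, linear bound propagation and the layerwise linear program cost at most $2W+1$ on a network with $W$ neurons. Branch-and-bound pays at most this much per subproblem. A multi-neuron relaxation also pays for each linear bound that it computes on a group of neurons, while its convex hull computations are free. The definition does not cover semidefinite relaxations, Lipschitz bounds or randomised smoothing.

**Definition 2 (Certifiability).** A classifier $h$ is *$N$-certifiable* at $(x,y)$ if there are directions $u_1,\dots,u_N$ such that $h=y$ on the polyhedron
$$\{z:\ \langle u_i,z-x\rangle<\epsilon\ \text{ for all } i\le N\}.\tag{1}$$

The directions may depend on $x$ in any way.

**Lemma 1.** *If $h$ has a linear verification of cost at most $N$ at $(x,y)$, then it is $N$-certifiable there.*

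*Proof.* Fix a Bound move. Consider the assignments that satisfy the current list and violate the new inequality, and let $C$ be the set of their inputs. The set $C$ is convex and disjoint from the open ball $\mathbb V_x$. By separation, some direction $u$ satisfies $\langle u,z-x\rangle\ge\epsilon$ for all $z\in C$. Collect one such direction for each Bound move.

Let $z$ lie in the resulting polyhedron (1). Its trace satisfies the root list. This property is preserved by Relax moves, by Bound moves because $z\notin C$, and by one child of each Branch move. The trace therefore satisfies the list of some leaf, so $h(z)=y$. ∎

Our own networks need only the simplest verifier. At radius $\rho$, IBP bounds a first-layer pre-activation $\langle w,z\rangle+w_0$ by $\langle w,x\rangle+w_0\pm\rho\|w\|_*$ and continues with interval arithmetic. It certifies $(x,y)$ if the whole output interval has sign $y$. We write $\operatorname{IBP}(f,D,\rho)$ for the probability of this event when $(x,y)\sim D$.

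### 2.2 Online Linear Optimisation

We use the standard regret bound for mirror descent on $\ell_s$ balls.

**Lemma 2 ([19, 22]).** *Let $1<s<\infty$, let $s'$ be its conjugate, and let $0<\alpha\le1$. There are a positive integer $t=t_s(\alpha)=O_s(\alpha^{-\max(s,2)})$ and a deterministic rule that computes a point $w_j$ of the unit $\ell_s$ ball from $g_1,\dots,g_{j-1}$, such that*
$$\frac1t\sum_{j=1}^t\langle g_j,w_j\rangle\ \ge\ \Big\|\frac1t\sum_{j=1}^tg_j\Big\|_{s'}-\alpha\tag{2}$$
*for every sequence $g_1,\dots,g_t$ in the unit $\ell_{s'}$ ball.*

We call this the $(s,\alpha)$-rule. With $\bar s=\max(s,2)$, one may let $w_j$ maximise $\langle g_1+\dots+g_{j-1},w\rangle-t^{1-1/\bar s}\|w\|_s^{\bar s}$ over the ball. The maximiser is a multiple of the norming vector of the sum, so a round takes $O(d)$ time.

**Problem Definition.** Let $A_N(D,\epsilon)$ be the supremum of $D(G)$ over all Borel sets $G$ of examples such that a single classifier is $N$-certifiable at every example of $G$. By Lemma 1, no training method combined with a linear verifier of cost $N$ has certified accuracy above $A_N(D,\epsilon)$. Given $\gamma,\eta\in(0,1)$ and samples from an unknown $D$, we want to find a network $f$ such that, with probability at least $1-\eta$,
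$$\operatorname{IBP}\big(f,D,(1-\gamma)\epsilon\big)\ \ge\ A_N(D,\epsilon)-\eta.\tag{3}$$
A tolerance in the radius, here $\gamma$, also appears in earlier robust learning guarantees [2, 9].

## 3 Optimal Certified Training from Bayes Error

In this section, we solve the problem in three steps. First, we identify configurations of examples, called conflicts, on which every certifiable classifier must fail often. Second, we give a procedure that either certifies a whole sample or finds a conflict. Third, we use the conflicts to decide which examples to give up.

Throughout, we set
$$\lambda=\frac\eta5,\qquad \tau=\frac{\lambda}{2N},\qquad \delta=\frac{\gamma\epsilon}{3},\qquad r=2\epsilon-4\delta .$$
We apply Lemma 2 with three horizons:
$$m=t_q(\delta/4)=O\big((\gamma\epsilon)^{-\bar q}\big),\qquad k=t_p(\gamma/12)=O(\gamma^{-\bar p}),\qquad L=t_p(\delta/2)=O\big((\gamma\epsilon)^{-\bar p}\big).$$

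### 3.1 Diffuse classes cannot both be certified

**Definition 3 (Conflict).** A nonempty finite set $T$ of examples is *$a$-diffuse at $c\in\mathbb R^d$* if, for every direction $u$, at most a $\tau$ fraction of its inputs satisfy $\langle u,x-c\rangle\ge a$. A set $T_+$ of positive examples and a set $T_-$ of negative examples form a *conflict* if both are $\epsilon$-diffuse at the same point.

Zhang and Sun [27] bound certified accuracy through the Bayes error of the data convolved with a kernel on the vicinity. Under Definition 2 we may use much wider kernels. We convolve each class with a shifted copy of the other.

**Theorem 1.** *Let $(T_+,T_-)$ be a conflict and let $h$ be any classifier. If $\pi_\pm$ is the fraction of $T_\pm$ at which $h$ is $N$-certifiable, then $\pi_++\pi_-\le1+\lambda$.*

*Proof.* Let $c$ be the common point. Draw inputs $X_+$ and $X_-$ independently and uniformly from the two sets, and put
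$$Z=X_++X_--c .$$
Condition on a value of $X_+$ at which $h$ is $N$-certifiable. Then $Z-X_+=X_--c$. Since $T_-$ is diffuse, each of the $N$ inequalities in (1) fails at $Z$ with probability at most $\tau$. Hence $\Pr[h(Z)=+1]\ge\pi_+-N\tau$. By symmetry, $\Pr[h(Z)\ne+1]\ge\pi_--N\tau$. Adding these inequalities gives $\pi_++\pi_-\le1+2N\tau=1+\lambda$. ∎

Intuitively, both classes have the law of $Z$ after the convolution, so their Bayes error is one half. This can happen even when every positive input is far from every negative input.

### 3.2 A sample is either certified by intervals or contains a conflict

We first need to test diffuseness. A *heavy cap* of $T$ at $c$ is a subset $\{x\in T:\langle u,x-c\rangle\ge\delta\}$, given by a direction $u$, that contains at least a $\tau/2$ fraction of $T$. We search for one by guessing the mistakes of an online learner, as in [9].

**Procedure $\mathrm{Cap}(T,c)$.** One trial runs the $(q,\delta/4)$-rule for $m$ rounds. In round $j$ the rule proposes a direction $u_j$. If $u_j$ gives a heavy cap, return it. Otherwise draw $x_j$ uniformly from $T$ and feed the rule $g_j=(x_j-c)/4$. If $\lceil(2/\tau)^m\ln(1/\beta)\rceil$ independent trials fail, return "diffuse".

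We say that Cap *errs* if it returns "diffuse" although $T$ is not $2\delta$-diffuse at $c$.

**Lemma 3.** *If $\|c\|\le3$, then Cap errs with probability at most $\beta$. A returned direction is determined by $c$ and a list of fewer than $m$ examples.*

*Proof.* We have $\|g_j\|\le1$, so Lemma 2 applies. Suppose that some direction $u^*$ satisfies $\langle u^*,x-c\rangle\ge2\delta$ on more than a $\tau$ fraction of $T$. If $u_j$ does not give a heavy cap, then with conditional probability at least $\tau/2$ the draw satisfies both
$$\langle u^*,x_j-c\rangle\ge2\delta\qquad\text{and}\qquad\langle u_j,x_j-c\rangle<\delta .$$
This cannot happen in all $m$ rounds. If it did, the left side of (2) would be below $\delta/4$, while the right side would be at least $\delta/2-\delta/4$. So each trial succeeds with probability at least $(\tau/2)^m$, which gives the first claim. The second holds because the rule is deterministic. ∎

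The next procedure tries to separate negative examples from a point $c\in\mathbb X$ by the margin $r$.

**Procedure $\mathrm{Exclude}(T,c)$.** Run the $(p,\gamma/12)$-rule for $k$ rounds. In round $j$, put $c_j=c+rw_j$ and call $\mathrm{Cap}(T,c_j)$. If it answers "diffuse", report the current $T$ and stop. Otherwise it returns a direction $u_j$. Replace $T$ by the corresponding heavy cap and feed $u_j$ to the rule. After $k$ rounds, return $u=\bar u/\|\bar u\|_*$, where $\bar u$ is the mean of $u_1,\dots,u_k$.

Note that $\|c_j-c\|\le r$, and so $\|c_j\|\le3$.

**Lemma 4.** *If Exclude completes all $k$ rounds, then $\bar u\ne0$, and $\langle u,x-c\rangle>r$ holds on at least a $(\tau/2)^k$ fraction of the original $T$.*

*Proof.* At least this fraction survives all rounds. A survivor $x$ satisfies $\langle u_j,x-c\rangle\ge\delta+r\langle u_j,w_j\rangle$ for every $j$. Averaging over $j$ and applying (2) gives
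$$\langle\bar u,x-c\rangle\ \ge\ \delta+r\|\bar u\|_*-r\gamma/12\ >\ r\|\bar u\|_*,$$
because $r\gamma/12\le\delta/2$. Both claims follow. ∎

We now combine the two procedures. Let $S_+$ and $S_-$ be sets of positive and negative examples, with at most $n$ examples in total, where $n\ge3$. Put
$$b=\lfloor(2/\tau)^k\ln n\rfloor+1,\qquad K=(2b)^{L+1}.$$

**Procedure $\mathrm{Build}(S_+,S_-)$.** The procedure grows a tree. A node holds a set $T\subseteq S_+$ and a history, which is a sequence of directions. Its *centre* $c\in\mathbb X$ is the output of the $(p,\delta/2)$-rule on that history. The root holds $S_+$ and the empty history.

To *split off* a direction $u$ means to remove $\{x\in T:\langle u,x-c\rangle\ge\delta\}$ from $T$. If the removed set is nonempty, it becomes a child whose history is extended by $u$. Each node is processed as follows.

1. While $T$ is nonempty and $\mathrm{Cap}(T,c)$ returns a direction, split it off. If $T$ ends up empty, the node is finished.
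2. Set $U=\emptyset$ and $R=S_-$. While $R$ is nonempty, call $\mathrm{Exclude}(R,c)$. If it reports a set $T_-$, abort Build and report $(T,T_-)$. If it returns $u$, add $u$ to $U$ and delete from $R$ all examples with $\langle u,x-c\rangle>r$.
3. Split off each $u\in U$ in turn, and record the pair $(c,U)$.

If Build does not abort, it returns the network
$$f(z)=-\frac12+\sum_{\text{recorded }(c,U)}\operatorname{ReLU}\Big(1-\frac1\delta\sum_{u\in U}\operatorname{ReLU}\big(\langle u,z-c\rangle-\tfrac r2\big)\Big).\tag{4}$$

**Theorem 2.** *Build makes $O(kK)$ calls to Cap. If it reports a pair and no call errs, the pair is a conflict. If it returns a network, the network has at most $K$ hidden neurons, and IBP certifies every example of $S_+\cup S_-$ at radius $(1-\gamma)\epsilon$.*

*Proof.* We first bound the tree. Each iteration of the loops in Steps 1 and 2 removes at least a $(\tau/2)^k$ fraction of the remaining examples. Since $n(1-(\tau/2)^k)^b<1$, each loop produces at most $b$ directions. A node thus has at most $2b$ children.

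Suppose that an input $x$ reaches a node with a history $u_1,\dots,u_L$. Let $w_1,\dots,w_L$ be the centres of its ancestors, so that $\langle u_j,x-w_j\rangle\ge\delta$ for all $j$. With $\bar u$ the mean of the history, (2) gives
$$\langle\bar u,x\rangle\ge\|\bar u\|_*+\delta/2,$$
contradicting $\|x\|\le1$. All histories are therefore shorter than $L$, and there are at most $(2b)^L$ nodes. Each node makes at most $b+1+bk$ calls and contributes at most $b+1$ neurons. This proves both size bounds.

Next, suppose that $(T,T_-)$ is reported and no call errs. Then $T$ is $2\delta$-diffuse at $c$, and $T_-$ is $2\delta$-diffuse at some $c_j$ with $\|c_j-c\|\le r$. Since $2\delta+r/2=\epsilon$, both sets are $\epsilon$-diffuse at $(c+c_j)/2$.

Finally, suppose that (4) is returned. The radius is $\rho=(1-\gamma)\epsilon=r/2-\delta$.

Each $x\in S_+$ remains in the set $T$ of some node after Step 3. For the pair recorded there, $\langle u,x-c\rangle+\rho<r/2$ for every $u\in U$. IBP therefore gives each inner ReLU of this summand the interval $[0,0]$, and the summand itself the interval $[1,1]$. All other summands have nonnegative lower bounds. The lower bound on $f$ is thus at least $1/2$.

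For $x\in S_-$, every recorded pair contains a direction $u$ with $\langle u,x-c\rangle-\rho>r/2+\delta$. The corresponding inner ReLU has a lower bound above $\delta$, and the others have nonnegative lower bounds. Every summand therefore has the interval $[0,0]$, and the upper bound on $f$ is $-1/2$. ∎

Step 3 is what keeps the network small. The directions that exclude $S_-$ are too numerous for a union bound over the diffuse set $T$. However, a positive example on which one of them fails moves one level down the tree, and this can happen fewer than $L$ times.

### 3.3 Conflicts determine which examples to give up

In general, not every example can be certified. Discarding equal amounts from both sides of each conflict could double the optimal error. We instead keep a weight $\xi_i\in[0,1]$ on each example, which expresses how far we have given it up.

**Procedure $\mathrm{Train}$.** The input is $(x_1,y_1),\dots,(x_n,y_n)$. For $E=0,1,\dots,n$ in turn, let
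$$P_E=\Big\{\xi\in[0,1]^n:\sum_i\xi_i\le E\Big\},$$
set $\xi=0$, and repeat the following steps $\lfloor2n/\lambda^2\rfloor+1$ times.

1. Choose $\theta\in[0,1]$ to maximise the total size of
$$S_+=\{i:y_i=+1,\ \xi_i\le\theta-\lambda\},\qquad S_-=\{i:y_i=-1,\ \xi_i\le1-\theta-\lambda\}.$$
2. Call $\mathrm{Build}(S_+,S_-)$. If it returns a network, output it and stop.
3. Otherwise it reports $(T_+,T_-)$. Let $v\in\mathbb R^n$ equal $1/|T_+|$ on $T_+$, $1/|T_-|$ on $T_-$, and zero elsewhere. Replace $\xi$ by the Euclidean projection of $\xi+\lambda v/2$ onto $P_E$.

Both the choice of $\theta$ and the projection can be computed by sorting.

**Theorem 3.** *Suppose that some classifier is $N$-certifiable at all but $E^*$ of the $n$ examples. If no call to Cap errs, Train outputs a network that IBP certifies at radius $(1-\gamma)\epsilon$ on all but at most $E^*+\lambda n$ examples.*

*Proof.* For a uniformly random $\theta$, Step 1 discards example $i$ with probability at most $\xi_i+\lambda$. The best $\theta$ therefore discards at most $E+\lambda n$ examples. By Theorem 2, it suffices to show that Train stops with $E\le E^*$.

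Suppose that it reaches $E=E^*$. Let $\xi^*\in P_E$ be the indicator vector of the examples at which the given classifier is not $N$-certifiable. Whenever Step 3 is executed, the definition of $S_\pm$ and Theorem 1 give, respectively,
$$\langle v,\xi\rangle\le1-2\lambda,\qquad\langle v,\xi^*\rangle\ge1-\lambda .$$
Since $\|v\|_2^2\le2$, we obtain
$$\|\xi+\lambda v/2-\xi^*\|_2^2\ \le\ \|\xi-\xi^*\|_2^2-\lambda^2+\lambda^2/2 .$$
Projection onto $P_E$ does not increase the distance to $\xi^*$. The squared distance starts at no more than $n$, so Step 3 is executed at most $2n/\lambda^2$ times. Hence Train stops at this value of $E$. ∎

It remains to pass from the sample to the distribution. The benchmark classifiers may be arbitrarily large, but our network is described by few examples.

**Theorem 4 (Main theorem).** *Fix $1<p<\infty$. Let $N\ge1$, $0<\epsilon\le1$ and $\gamma,\eta\in(0,1)$, and put $\Lambda=2N/(\eta\gamma\epsilon)$. There is a sample size*
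$$n=\Lambda^{O((\gamma^2\epsilon)^{-\bar p})}$$
*with the following property. For every $d$ and every distribution $D$ on $\mathbb X\times\{\pm1\}$, with probability at least $1-\eta$, Train outputs a two-hidden-layer ReLU network with at most $n$ neurons that satisfies (3). Its running time is*
$$d\cdot n^{O(1)}\cdot\Lambda^{O((\gamma\epsilon)^{-\bar q})}.$$

*Proof.* We use sample compression [16]. The network (4) is determined by the shape of the final tree and by the lists of examples behind the directions that Cap returned while building it. Indeed, all centres and directions can be recomputed from these data, starting at the root.

There are $O(kK)$ lists, each of length less than $m$. Writing the tree with nested brackets gives a word of length at most $M=O(mkK)$, where we take $M\ge K$. Its alphabet consists of the $n$ indices and two brackets, so there are at most $(n+3)^M$ such words. The network is a fixed function of the word and of the examples named in it.

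We choose $n$ so that
$$M\ln(n+3)+\ln(3/\eta)\le\lambda^2n.\tag{5}$$
The quantities $m$, $k$, $L$, $1/\tau$ and $1/\lambda$ are all $\Lambda^{O(1)}$. Moreover, $(\ln n)^{j}\le(2j)^j\sqrt n$ for every $j\ge1$. The left side of (5) is therefore at most $\Lambda^{O(kL)}\sqrt n$, and some $n=\Lambda^{O(kL)}$ suffices. This is the stated size, and (5) gives $K\le n$.

Train makes $O(n^3/\lambda^2)$ calls to Cap. We choose $\beta$ to be $\eta/3$ divided by this bound. Each call takes time $O(ndm(2/\tau)^m\ln(1/\beta))$, which gives the running time.

Fix a set $G$ as in the definition of $A_N=A_N(D,\epsilon)$, with $D(G)\ge A_N-\lambda$. Consider three events.

1. No call to Cap errs.
2. At most $(1-A_N+2\lambda)n$ examples lie outside $G$.
3. For every valid word, the IBP error of its network under $D$ exceeds its IBP error on the unnamed examples by at most $\lambda$.

The first fails with probability at most $\eta/3$ by Lemma 3. So does the second, by Hoeffding's inequality and (5). For the third, fix a word. Its unnamed examples are independent of its network, and they number at least $n-M\ge(1-\lambda)n\ge n/2$. Hoeffding's inequality and a union bound give failure probability at most $(n+3)^Me^{-\lambda^2n}\le\eta/3$.

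When all three events hold, Theorem 3 bounds the IBP error on the sample by $1-A_N+3\lambda$. Restricting to the unnamed examples adds at most $\lambda$, and passing to $D$ adds at most $\lambda$ more. The total is at most $1-A_N+\eta$. ∎

The construction also applies to more than two classes. There, IBP certifies an example when the interval of the correct output lies above all the others.

**Corollary 1.** *With $\kappa$ classes, the bounds of Theorem 4 hold up to factors polynomial in $\kappa$, with (3) replaced by*
$$1-\operatorname{IBP}\big(f,D,(1-\gamma)\epsilon\big)\le2\big(1-A_N(D,\epsilon)\big)+\eta .$$
*A network that obeys the same size bound and satisfies (3) itself also exists.*

*Proof.* Take $\lambda=\eta/14$. In Step 1 of Train, keep the examples with $\xi_i\le1/2-\lambda$. This discards at most $E/(1/2-\lambda)\le2E+8\lambda n$ examples. Run Build once per class, with all other kept examples as $S_-$, and use the $\kappa$ networks as the outputs.

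The proof of Theorem 1 applies to one class against the rest, and $\langle v,\xi\rangle\le1-2\lambda$ still holds. The proofs of Theorems 3 and 4 therefore go through with words $\kappa$ times longer. They give error at most $2(1-A_N+2\lambda)+10\lambda$, as claimed.

For the last statement, choose $G$ with $D(G)\ge A_N-\eta/2$, where we may assume $D(G)>0$. Apply the first statement with $\eta/2$ to $D$ conditioned on $G$, for which the benchmark equals one. ∎

## 4 Tightness of the Results

In this section, we examine the limits of Theorem 4 through three research questions. The answers share one observation.

**Lemma 5.** *Suppose that $Q$ points of $\mathbb X$ have pairwise disjoint polyhedra of the form (1). Then any learner that achieves (3) with $\eta=1/8$ on all distributions needs more than $Q/4$ examples.*

*Proof.* Take the uniform distribution on the points, with independent random labels. Every labelling extends to the polyhedra, so $A_N=1$. The learner must then have expected ordinary error at most $1/4$. With at most $Q/4$ examples, however, the test point is unseen with probability at least $3/4$. The expected error is then at least $3/8$. ∎

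*RQ1: Is the dependence of the exponent on $\epsilon$ optimal?* For fixed $\gamma$ and $\eta$ and for $N\ge2/\epsilon$, Theorem 4 uses $N^{O(\epsilon^{-\bar p})}$ examples. We show that this is necessary. We also consider small targets, since the benchmark places no limit on network size.

**Theorem 5.** *Let $\epsilon\le1/4$, $J=\lfloor(4\epsilon)^{-\bar p}\rfloor$ and $N\ge4J^2$. There is $Q\ge N^{J/2}$ such that the following hold in dimension at most $2N$.*

1. *Achieving (3) with $\eta=1/8$ requires more than $Q/4$ examples.*
2. *A statistical query learner with tolerance at least $Q^{-1/3}$ needs $\Omega(Q^{1/3})$ queries to reach ordinary error $1/4$, once $Q$ is large. This holds even when a ReLU network with at most $3N$ neurons has IBP-certified accuracy one at radius $\epsilon$.*

*Proof.* Let $B$ be the largest power of two with $JB\le N$, and put $Q=B^J$. Then $B\ge N/(2J)\ge\sqrt N$. Put $a=J^{-1/\bar p}\ge4\epsilon$. We construct points $x_\sigma\in\mathbb X$ for $\sigma\in[B]^J$ and directions $u_{j,i}$ with
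$$\langle u_{j,i},x_\sigma\rangle=a\cdot\mathbf 1_{\sigma_j=i}.$$
For $p\ge2$, use the standard basis of $\mathbb R^{JB}$, with $u_{j,i}=e_{j,i}$ and $x_\sigma=a\sum_je_{j,\sigma_j}$. For $p<2$, take distinct rows $H_{j,i}$ of a Hadamard matrix whose order $d$ is the least power of two with $d\ge JB$. Set
$$u_{j,i}=d^{-1/q}H_{j,i},\qquad x_\sigma=a\,d^{-1/p}\sum_jH_{j,\sigma_j}.$$
Then $\|x_\sigma\|\le d^{1/p-1/2}\|x_\sigma\|_2=1$.

For each $\sigma$, impose $\langle u_{j,i},z\rangle>a-\epsilon$ when $\sigma_j=i$, and $\langle u_{j,i},z\rangle<\epsilon$ otherwise. These polyhedra have the form (1) and are pairwise disjoint. Lemma 5 gives the first claim.

For the second claim, identify $[B]$ with $\mathbb F_2^{\log_2B}$. Label $x_\sigma$ by $\prod_j\chi_j(\sigma_j)$, where each $\chi_j$ is a character. This gives $Q$ labellings that are pairwise orthogonal under the uniform distribution. For $Q$ such functions, the statistical query dimension bound [6] requires $\Omega(Q^{1/3})$ queries of tolerance $Q^{-1/3}$.

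To realise one of these labellings, compute
$$v_{j,i}(z)=\operatorname{ReLU}\big(1-\operatorname{ReLU}(3/2-2\langle u_{j,i},z\rangle/a)\big).$$
Since $\epsilon\le a/4$, IBP at $x_\sigma$ assigns to $v_{j,i}$ the single value $\mathbf 1_{\sigma_j=i}$. It is therefore exact in all later layers. The label is determined by the parity of $\sum_{j,i:\chi_j(i)=-1}v_{j,i}\in\{0,\dots,J\}$, and $J$ further ReLUs compute it. The total is $2JB+J\le3N$ neurons. ∎

*RQ2: Does the result extend to $p=1$ or $p=\infty$?* Definition 2 is meaningful for these norms, but the conclusion fails.

**Corollary 2.** *For $p\in\{1,\infty\}$ and any $\epsilon\le1$, there is a dimension in which achieving (3) with $\eta=1/8$ requires more than $2^N/4$ examples.*

*Proof.* Index the points by $\sigma\in\{\pm1\}^N$. For $p=\infty$, take $x_\sigma=\sigma$ and $u_i=e_i$. For $p=1$, take $x_\sigma=e_\sigma\in\mathbb R^{2^N}$ and $u_i=(\sigma_i)_\sigma$. In both cases $\langle u_i,x_\sigma\rangle=\sigma_i$. The polyhedra $\{z:\sigma_i\langle u_i,z\rangle>1-\epsilon\text{ for all }i\}$ are pairwise disjoint, so Lemma 5 applies. ∎

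*RQ3: Could the benchmark be robust accuracy itself?* It could not. By comparing volumes, a maximal $1/2$-separated subset of $\mathbb X$ has at least $2^d$ points. For $\epsilon\le1/4$ their vicinities are disjoint, so every labelling has a perfectly robust classifier. The proof of Lemma 5 then requires more than $2^d/4$ examples. The independence of the dimension in Theorem 4 is thus due to the bounded cost of verification.

## 5 Related Works

This work is related to the expressiveness of certifiable networks. Baader et al. [3] and Wang et al. [25] prove universal approximation under interval analysis, with size exponential in the dimension. Mirman et al. [18], Baader et al. [4] and Mao et al. [17] study which functions different relaxations can analyse exactly. These studies concern boxes or polytopes, whereas we compare certified accuracies on $\ell_p$ balls with a tolerance. Wang et al. [24] show that gradient descent reaches zero IBP training error on wide networks when the radius is sufficiently small, without a comparison to the best certifiable classifier. Chiu et al. [8] document the looseness of linear bounds under $\ell_2$ perturbations and address it with semidefinite techniques, which lie outside our model.

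The closest learning result is that of Diakonikolas et al. [9], who learn robust halfspaces agnostically in polynomial time at a fixed radius and tolerance. Our procedure Cap adapts their use of an online learner. Intersections of halfspaces with a margin are learned in the realisable case in [10, 15], and Step 2 of Build is a greedy cover like that of [10]. In those problems one fixed list of halfspaces defines the target. In ours, each example may have its own list.

Several other ingredients have earlier forms. Theorem 1 applies the convolution and Bayes error viewpoint of Zhang and Sun [27] with label-dependent kernels. Recursively removing heavy caps until the remainder looks random is a technique from data-dependent hashing [1]. Bounding the number of refinements by an online learner is familiar from private query release [13]. Pairwise conflicts between nearby examples are handled by vertex cover in [11] and by optimal transport in [5]. Train applies the round-or-cut method [7] to conflicts between whole sets of examples.

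## 6 Conclusion

In this work, we study how much accuracy linear verifiers can certify when the network is chosen freely. For $\ell_p$ perturbations with $1<p<\infty$ and a fixed radius relative to the data, we prove that the optimum can be approached in polynomial time by a two-hidden-layer network certified with IBP. For fixed tolerances and large $N$, the sample complexity is $N^{\Theta(\epsilon^{-\max(p,2)})}$. The exponent is too large for practical use at small radii, and our lower bounds show that this is unavoidable in the worst case. The best dependence on $\gamma$ remains open, as does the case of perturbations clipped to a pixel range.
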